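\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ipw}{\textsf{IPW}}
\newcommand{\aw}{\textsf{AW}}
\newcommand{\dto}{\stackrel{\rm d.}{\longrightarrow}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{\bf A Short Proof of Asymptotic Normality for Debiased Estimators in Sparse Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

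\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the central limit theorem of Duan, Ma, Jiang and Xia for the inverse propensity weighted debiased estimator in sparse linear contextual bandits. We couple their $\eps$-greedy algorithm with an oracle that knows the better arm and explores in the same rounds. One second-moment bound replaces the adaptive score by a sum of independent variables, and Lyapunov's theorem finishes the proof. The argument gives an explicit remainder and needs no sub-Gaussian condition on the covariates. The original statement requires two repairs: a variance factor when exploration is constant, and a non-degeneracy condition that its proof uses implicitly. The companion theorem for the exploration-free policy is false under its stated diversity condition. We give a counterexample, and prove that theorem by the same coupling under the diversity condition of Bastani, Bayati and Khosravi.
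\end{abstract}

\noindent{\it Keywords:} contextual bandit, debiasing, hard thresholding, coupling, central limit theorem

\section{Introduction}

A clinic that adapts doses to its patients, or a platform that adapts recommendations to its users, collects data under a rule that changes with every observation. Afterwards it usually wants to know which of the many recorded features mattered. A confidence interval for one coefficient must then account both for the regularization used to estimate it and for the feedback between estimation and sampling.

\subsection{Inference in High-dimensional Contextual Bandit}

The sparse linear contextual bandit is a standard model for such problems \citep{BB}. \citet{DMJX}, henceforth DMJX, developed inference for it. They run an $\eps$-greedy policy on the online hard thresholding (HT) estimates of \citet{MXJ}, and debias the last estimate by inverse propensity weighting (IPW). Their main inference result, Theorem 3, says that if the exploration probability decays like $t^{-\gamma}$, each debiased coordinate is asymptotically normal at rate $T^{(1-\gamma)/2}$. Their Theorem 7 is the counterpart for the exploration-free policy, with average weighting (AW) in place of IPW.

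Their proof of Theorem 3 combines a convergence theorem for HT, six lemmas and the martingale central limit theorem. The last of these calls for a conditional Lindeberg condition and for the convergence of random, policy-dependent covariance matrices. We know of no other proof. Yet the limiting variance is that of an experiment with no learning at all, in which the better arm is known and is abandoned only to explore. \emph{Can the adaptive experiment simply be replaced by that one?}

\subsection{Main Contributions}

\noindent\textit{A Proof by Coupling}. We give the two experiments the same covariates, noises and exploration coins. Their scores then agree, term by term, except when the algorithm misjudges the better arm. The margin condition makes such rounds rare, so the difference is small in $L^2$. This proves Theorem 3 of DMJX for the same algorithm, tuning and estimator, over the whole range of sparsity and exploration rates (Theorem~\ref{thm:ipw}). Remark~\ref{rem:compare} explains the two repairs that the printed statement needs. No conditional variance has to be shown to converge, and all bias terms are bounded by H\"older's inequality.

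\smallskip
\noindent\textit{A Direct Analysis of Hard Thresholding}. We also prove the convergence of HT that the coupling needs. The error norm obeys a linear recursion, which we solve explicitly. This covers the early rounds, where the iteration need not contract and which the induction in DMJX omits. Beyond textbook inequalities, the only result quoted in the proof of Theorem~\ref{thm:ipw} is Lyapunov's theorem.

\smallskip
\noindent\textit{The Exploration-Free Case}. Theorem 7 of DMJX cannot be proved as stated: under its assumptions the greedy policy may never learn one of the coefficients (Proposition~\ref{prop:stuck}). With diversity required in every half-space and a mild condition on ties, our argument gives its conclusion at the original sparsity rates (Theorem~\ref{thm:aw}). We do not reprove the results of DMJX on regret, variance estimation or the policy's value.

\subsection{Other Related Works}

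\textit{Inference after adaptive sampling}. In fixed dimension, \citet{CLS} prove asymptotic normality of ordinary and IPW least squares under $\eps$-greedy sampling. \citet{GX} treat IPW estimating equations under any convergent policy with propensities bounded below. Both use the martingale central limit theorem, and our proof shares their principle that convergence of the policy is what matters. Comparing an estimated assignment rule with its limit is also familiar from two-stage designs \citep{HHK}.

\textit{Sparse estimation and debiasing}. Debiasing is due to \citet{ZZ}, \citet{vdG} and \citet{JM14}. Our Lemma~\ref{lem:lasso} is the usual basic-inequality argument \citep{BRT}, applied to the de-correlation program as in \citet{JM18} and DMJX. That thresholding at a level above the true sparsity is almost non-expansive goes back to \citet{JTK} and \citet{SL}. Inequality \eqref{eq:ht} is a slightly weaker form of the bound of \citet{SL}.

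\textit{Greedy policies}. \citet{BBK} introduced covariate diversity and showed that it keeps the design of each arm non-degenerate, an observation we reuse. That greedy policies can fail without it is known; see that paper and \citet{SXZ}. Our counterexample shows this for the specific algorithm and assumptions of DMJX.

\section{Algorithm Framework}

\subsection{Sparse Linear Contextual Bandit}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the Euclidean norm, the $\ell_1$ norm and the largest absolute entry. The $l$-th coordinate of $v$ is $v_{(l)}$, its restriction to an index set $J$ is $v_J$, and $e_l$ is the $l$-th basis vector. The model may change with $T$. As in DMJX, limits are taken as $d,T\to\infty$ with $T\le d^{100}$. The symbols $\lesssim$, $c$ and $C$ involve only constants that do not depend on $d$, $T$ or $t$.

The covariates $X_t\in\RR^d$ are identically distributed, with $\Sigma:=\EE[X_tX_t^\top]$. Pulling arm $a_t\in\{0,1\}$ yields
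\[
y_t=\inp{\beta_{a_t}}{X_t}+\xi_{a_t,t},
\]
where $\beta_0$ and $\beta_1$ have at most $s_0$ nonzero entries. The triples $(X_t,\xi_{0,t},\xi_{1,t})$ are independent over $t$. Given $X_t$, the noise $\xi_{i,t}$ has mean zero and variance $\sigma_i^2\gtrsim1$, and $\EE[\exp(\xi_{i,t}^2/K^2)\mid X_t]\le2$ for a constant $K$. Define the gap, the better arm and the arm-specific matrices by
\[
\Delta_t:=\inp{\beta_1-\beta_0}{X_t},\qquad a_t^*:=\ind(\Delta_t\ge0),\qquad \Lambda_i:=\EE[\ind(a_t^*=i)X_tX_t^\top].
\]
Let $\phi_{\min}(k)$ and $\phi_{\max}(k)$ be the extreme values of $v^\top\Sigma v$ over unit vectors with $\|v\|_1\le\sqrt{2k}$. Below, $s$ is the thresholding level of the algorithm.

\begin{Assumption}\label{as:basic}
(a) $\|X_t\|_{\max}\le D$ almost surely, for a constant $D$. (b) $\phi_{\min}(s)\gtrsim1$ and $\phi_{\max}(s)\lesssim1$. (c) $\|\beta_0\|,\|\beta_1\|\le d^K$.
\end{Assumption}

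\begin{Assumption}[Margin condition]\label{as:margin}
For constants $C_0>0$ and $\nu\in(0,1]$, we have $\PP(|\Delta_t|\le x)\le C_0x^\nu$ for all $x>0$.
\end{Assumption}

These conditions are taken from DMJX, whose limit arguments likewise treat the restricted eigenvalues and noise levels as constants. Assumption~\ref{as:basic}(c) is implicit there: their Theorem 1, applied at $t=1$ to the arm not pulled, requires $\|\beta_i\|^2\lesssim s_0\log d$.

\subsection{$\eps$-Greedy Bandit and Its Oracle}

Let $B_t\sim{\rm Bernoulli}(\eps_t/2)$ be independent coins, independent of the covariates and noises. Let $\calF_t$ be generated by all covariates, noises and coins up to time $t$. The algorithm starts from $\wh\beta_{0,0}=\wh\beta_{1,0}=0$. In round $t$ it computes the greedy arm
\[
\wh a_t:=\ind\big(\inp{\wh\beta_{1,t-1}-\wh\beta_{0,t-1}}{X_t}>0\big),
\]
and pulls $\wh a_t$ if $B_t=0$ and the other arm if $B_t=1$. The \emph{oracle} does the same with $a_t^*$ in place of $\wh a_t$. Their inverse propensity weights for arm $i$ are $w_{i,t}:=W_{i,t}(\wh a_t)$ and $w_{i,t}^*:=W_{i,t}(a_t^*)$, where
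\begin{equation}\label{eq:weights}
W_{i,t}(a):=\ind(a=i)\frac{1-B_t}{1-\eps_t/2}+\ind(a\ne i)\frac{B_t}{\eps_t/2},\qquad 0/0:=0.
\end{equation}
Note that $w_{i,t}^*$ depends only on $(X_t,B_t)$. The algorithm then updates both estimates by
\begin{equation}\label{eq:update}
\wh\beta_{i,t}:=\mathcal H_s\Big(\wh\beta_{i,t-1}+\frac{2\eta}{t}\sum_{\tau\le t}w_{i,\tau}X_\tau\big(y_\tau-X_\tau^\top\wh\beta_{i,t-1}\big)\Big),
\end{equation}
where $\mathcal H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. This is Algorithm 1 of DMJX.

In the \emph{exploring} case, $\eps_t=\min(1,c_\eps t^{-\gamma})$ for constants $\gamma\in[0,1)$ and $c_\eps>0$, with $c_\eps\le1$ if $\gamma=0$. In the \emph{exploration-free} case, $\eps_t\equiv0$ and we put $\gamma:=0$. In both cases we set $\phi_+:=\phi_{\max}(s)$ and tune by
\begin{equation}\label{eq:tuning}
\eta=\frac{1}{4\kappa\phi_+},\qquad 9\kappa^4s_0\le s\lesssim s_0,\qquad\text{where } \kappa:=\frac{\phi_+}{\phi_-}.
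\end{equation}
Here $\phi_-:=\phi_{\min}(s)$ in the exploring case, and $\phi_-:=\lambda_0/2$ in the exploration-free case, with $\lambda_0$ from Assumption~\ref{as:div}. This includes the tunings in Theorems 1 and 5 of DMJX.

\subsection{Convergence of the Online Estimators}

Put $h_{i,t}:=\wh\beta_{i,t}-\beta_i$ and $\delta_t:=\sqrt{\log(d)/t^{1-\gamma}}$, and define
\begin{gather*}
\wh\Sigma_{i,t}:=\frac1t\sum_{\tau\le t}w_{i,\tau}X_\tau X_\tau^\top,\qquad
\zeta_{i,t}:=\frac1t\sum_{\tau\le t}w_{i,\tau}X_\tau\xi_{i,\tau},\\
G_{i,t}:=\frac1t\sum_{\tau\le t}\EE[w_{i,\tau}X_\tau X_\tau^\top\mid\calF_{\tau-1}].
\end{gather*}
Always $0\preceq G_{i,t}\preceq\Sigma$. In the exploring case $G_{i,t}=\Sigma$, so the condition on $G_{i,t}$ below holds automatically.

\begin{Proposition}\label{prop:ht}
Suppose Assumption~\ref{as:basic} holds and, almost surely, $v^\top G_{i,t}v\ge\phi_-\|v\|^2$ for both arms, all $t\ge2$ and all $2s$-sparse $v$. There are a constant $c>0$ and an event $\calE$ with $\PP(\calE)\ge1-1/T$ on which, for both arms and all $t\le T$,
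\begin{gather}
\|\wh\Sigma_{i,t}-G_{i,t}\|_{\max}+\|\zeta_{i,t}\|_{\max}\lesssim\delta_t+\delta_t^2,\label{eq:conc}\\
\|h_{i,t}\|\lesssim\sqrt{s_0}\,\delta_t\quad\text{and}\quad\|h_{i,t}\|_1\lesssim s_0\delta_t\qquad\text{whenever } s_0\delta_t\le c.\label{eq:rate}
\end{gather}
\end{Proposition}

\section{Inference by Debiasing and Coupling}

Fix a coordinate $l$. For a positive semi-definite matrix $A$ and $\mu>0$, let $\wh m(A,\mu)$ be any minimizer of
\begin{equation}\label{eq:program}
F(u):=\tfrac12u^\top Au-u_{(l)}+\mu\|u\|_1.
\end{equation}
Our proofs show that, in each use below, a minimizer exists with probability tending to one. Let $\wh\Sigma_T:=T^{-1}\sum_{t\le T}X_tX_t^\top$ and $\mu_1:=C_{\mu_1}\sqrt{\log(d)/T}$, with $C_{\mu_1}$ a large constant. The IPW estimator of DMJX is
\[
\wh\beta_{i(l)}^{\ipw}:=\wh\beta_{i,T(l)}+\wh m(\wh\Sigma_T,\mu_1)^\top\frac1T\sum_{t\le T}w_{i,t}X_t\big(y_t-X_t^\top\wh\beta_{i,T}\big).
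\]
Let $s_\Omega$ be the largest number of nonzero entries in a row of $\Omega:=\Sigma^{-1}$, and put
\[
r_T:=\frac{s_0s_\Omega\log d}{T^{\nu(1-\gamma)/2}},\qquad
S_{i(l)}^2:=\frac{2\,e_l^\top\Omega\Lambda_{1-i}\Omega e_l}{c_\eps(1+\gamma)}+\frac{T^{-\gamma}\,e_l^\top\Omega\Lambda_i\Omega e_l}{1-\eps_T/2}.
\]

\begin{Theorem}\label{thm:ipw}
In the exploring case, suppose Assumptions~\ref{as:basic} and \ref{as:margin} hold, $\phi_{\min}(8s_\Omega)\gtrsim1$ and $r_T\to0$. Then, for $i=0,1$,
\begin{equation}\label{eq:expansion}
T^{(1-\gamma)/2}\big(\wh\beta_{i(l)}^{\ipw}-\beta_{i(l)}\big)=\sum_{t\le T}Z_{i,t}+O_p(\sqrt{r_T}),\qquad Z_{i,t}:=\frac{w_{i,t}^*\,e_l^\top\Omega X_t\,\xi_{i,t}}{T^{(1+\gamma)/2}},
\end{equation}
and the $Z_{i,t}$ are independent over $t$. If $S_{i(l)}^2\gtrsim1$, or more generally if $r_T=o(S_{i(l)}^2)$, then
\begin{equation}\label{eq:clt}
\frac{\wh\beta_{i(l)}^{\ipw}-\beta_{i(l)}}{\sqrt{\sigma_i^2S_{i(l)}^2/T^{1-\gamma}}}\dto N(0,1).
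\end{equation}
\end{Theorem}

\begin{Remark}\label{rem:compare}
The condition $r_T\to0$ is the second sparsity condition in Theorem 3 of DMJX, and their proof also treats $\phi_{\min}(8s_\Omega)$ as a constant. Their sub-Gaussian condition on $X_t$ is not needed. Our statement repairs theirs in two places.

(i) Their variance lacks the factor $(1-\eps_T/2)^{-1}$. For $\gamma>0$ it tends to one, and the two conclusions are equivalent. For $\gamma=0$ it is needed: uniform sampling ($c_\eps=1$) must give $2\Omega_{(ll)}$. The corrected value agrees with Theorem 4.1 of \citet{CLS}.

(ii) They state no lower bound on $S_{i(l)}$, but their proof discards $o_p(1)$ terms before dividing by it, and so uses $S_{i(l)}\gtrsim1$. This bound is automatic when $\gamma=0$. In general some such condition is necessary, by the next proposition.
\end{Remark}

\begin{Proposition}\label{prop:degenerate}
For $0<\nu<\gamma<1$, there is a sequence of models that satisfies all stated hypotheses of Theorem 3 of DMJX and for which \eqref{eq:clt} fails.
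\end{Proposition}

No condition on the variance is required to compare the two arms.

\begin{Corollary}\label{cor:diff}
Under the conditions for \eqref{eq:expansion},
\[
\frac{(\wh\beta_{1(l)}^{\ipw}-\wh\beta_{0(l)}^{\ipw})-(\beta_{1(l)}-\beta_{0(l)})}{\sqrt{(\sigma_1^2S_{1(l)}^2+\sigma_0^2S_{0(l)}^2)/T^{1-\gamma}}}\dto N(0,1).
\]
\end{Corollary}

\section{Inference without Exploration}

\subsection{The Covariate Diversity Condition}

Now let $\eps_t\equiv0$, so that $w_{i,t}=\ind(a_t=i)$ and $w_{i,t}^*=\ind(a_t^*=i)$. The diversity condition of DMJX is $\Lambda_0,\Lambda_1\succeq\lambda_0I_d$. It constrains only the two half-spaces used by the optimal policy, which the greedy policy may never find.

\begin{Proposition}\label{prop:stuck}
There are two sequences of models, both satisfying all hypotheses of Theorem 7 of DMJX, such that no estimator of $\beta_{1(2)}$ based on the data of the exploration-free algorithm is consistent in both. In both, the expected regret is of order $T$.
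\end{Proposition}

Thus Theorems 5--7 of DMJX need a stronger hypothesis. Part (a) below is Assumption 3 of \citet{BBK}. Part (b) is the sub-Gaussian condition of DMJX, with one constant for all sparsity levels.

\begin{Assumption}[Covariate diversity]\label{as:div}
There is a constant $\lambda_0>0$ such that, for every unit vector $u$, (a) $\EE[\ind(\inp{u}{X_t}\ge0)X_tX_t^\top]\succeq\lambda_0I_d$, and (b) $\EE\exp(\inp{u}{X_t}^2/K^2)\le2$.
\end{Assumption}

\subsection{$\sqrt T$-Consistent Inference}

Let $\mu_2:=C_{\mu_2}(s_0\log(d)/T)^{\nu/2}$, with $C_{\mu_2}$ a large constant. This is the value in the text and proofs of DMJX; the statement of their Theorem 7 prints the exponent as $1/2$. The AW estimator is
\[
\wh\beta_{i(l)}^{\aw}:=\wh\beta_{i,T(l)}+\wh m(\wh\Sigma_{i,T},\mu_2)^\top\frac1T\sum_{t\le T}\ind(a_t=i)X_t\big(y_t-X_t^\top\wh\beta_{i,T}\big).
\]
Let $s_\Lambda$ be the largest number of nonzero entries in a row of $\Lambda_0^{-1}$ or $\Lambda_1^{-1}$.

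\begin{Theorem}\label{thm:aw}
In the exploration-free case, suppose Assumptions~\ref{as:basic}--\ref{as:div} hold, with
\[
s_0=o\big(T^{\nu/(2+\nu)}/\log d\big)\qquad\text{and}\qquad s_\Lambda^2s_0^\nu=o\big(T^\nu/\log^2d\big).
\]
Suppose also that either (i) $X_t$ has a density and the noises have no atoms given $X_t$, or (ii) ties in the definition of $\wh a_t$ are broken by independent fair coins. Then, for $i=0,1$,
\[
\frac{\wh\beta_{i(l)}^{\aw}-\beta_{i(l)}}{\sigma_i\sqrt{(\Lambda_i^{-1})_{(ll)}/T}}\dto N(0,1).
\]
\end{Theorem}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Technical Lemmas}

We use Lyapunov's theorem in the following form \citep[Theorem 27.3]{Bil}. Suppose each row of a triangular array consists of independent centered variables $Z_t$ with total variance $V$, and $\sum_t\EE Z_t^4=o(V^2)$. Then $V^{-1/2}\sum_tZ_t\dto N(0,1)$. The two standard lemmas below are proved in Appendix~\ref{app:lemmas}.

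\begin{Lemma}[Bernstein's inequality]\label{lem:bern}
Let $Y_1,\dots,Y_t$ be adapted, with $\EE[|Y_\tau|^k\mid\calF_{\tau-1}]\le k!\,Vb^{k-2}$ for all integers $k\ge2$, where $V,b>0$ are deterministic. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_{\tau\le t}\big(Y_\tau-\EE[Y_\tau\mid\calF_{\tau-1}]\big)\Big|\le\sqrt{8tVx}+2bx.
\]
\end{Lemma}

\begin{Lemma}\label{lem:lasso}
Let $A\succeq0$, let $m$ have at most $k$ nonzero entries, and let $\lambda,\mu>0$. Suppose that
\begin{enumerate}
\item[(a)] $|v^\top(Am-e_l)|\le\mu\big(\|v\|_1/4+\sqrt k\|v\|\big)$ for all $v$;
\item[(b)] $v^\top Av\ge\lambda\|v\|^2$ whenever $\|v\|_1\le4\sqrt k\|v\|$.
\end{enumerate}
Then \eqref{eq:program} has a minimizer. Every minimizer $\wh m$ satisfies $\|\wh m-m\|_1\le24k\mu/\lambda$ and $\|A\wh m-e_l\|_{\max}\le\mu$.
\end{Lemma}

\section{Proofs of Main Results}

Throughout, $L:=\log d$, and $d,T$ are large. When one arm $i$ is fixed, we drop its index from $h$, $\zeta$, $G$, $w$, $\xi$ and $\beta$.

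\subsection{Proof of Proposition \ref{prop:ht}}
\begin{proof}
\emph{Step 1: concentration.}
For $\tau\le t$, the $k$-th moment of $w_\tau$ over the coin $B_\tau$ is at most $(Ct^\gamma)^{k-1}$. So Lemma~\ref{lem:bern} applies to every entry of $w_\tau X_\tau X_\tau^\top$ and $w_\tau X_\tau\xi_\tau$, with $V,b\lesssim t^\gamma$. Take $x=205L$ and a union bound over the at most $4d^{102}$ choices of arm, entry and time. This gives an event $\calE$ of probability at least $1-1/T$ on which \eqref{eq:conc} holds. The rest of the proof is deterministic.

\smallskip\noindent
\emph{Step 2: one iteration.}
Let $z$ be the argument of $\mathcal H_s$ in \eqref{eq:update}, and write $h=h_{t-1}$ and $G=G_t$. Then
\begin{equation}\label{eq:u}
u:=z-\beta=(I_d-2\eta G)h-2\eta(\wh\Sigma_{i,t}-G)h+2\eta\zeta_t.
\end{equation}
Let $I$ be the set of $s$ retained indices. Put $Q:=\supp\beta\setminus I$ and $J:=I\cup\supp\beta\cup\supp h$, so that $|J|\le3s$. With $\rho:=s_0/s$, the set $I\setminus\supp\beta$ has at least $s-s_0+|Q|\ge|Q|/\rho$ elements. On this set $z=u$, and each entry is at least as large in magnitude as every entry of $z_Q$. Hence $\|z_Q\|\le\sqrt\rho\|u_I\|$, and
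\begin{equation}\label{eq:ht}
\|h_t\|^2=\|u_I\|^2+\|\beta_Q\|^2\le\|u_I\|^2+\big(\|u_Q\|+\sqrt\rho\|u_I\|\big)^2\le(1+\sqrt\rho+\rho)\|u_J\|^2.
\end{equation}
By \eqref{eq:tuning}, the last factor is at most $1+1/(2\kappa^2)$.

For a $2s$-sparse unit vector $v$, Cauchy--Schwarz gives $(v^\top Gh)^2\le\phi_+h^\top Gh$. Splitting $J$ into two sets of size at most $2s$, we get $\|(Gh)_J\|^2\le2\phi_+h^\top Gh$. Since $4\eta\phi_+\le1$ and $h$ is $2s$-sparse, for $t\ge2$ we have
\[
\|(h-2\eta Gh)_J\|^2\le\|h\|^2-(4\eta-8\eta^2\phi_+)h^\top Gh\le(1-2\eta\phi_-)\|h\|^2=\Big(1-\frac1{2\kappa^2}\Big)\|h\|^2.
\]
Choose a constant $q<1$ with $q\ge(1-1/(4\kappa^4))^{1/2}$. Bounding the last two terms of \eqref{eq:u} on $J$ by \eqref{eq:conc}, we obtain
\begin{equation}\label{eq:rec}
\|h_t\|\le q_t\|h_{t-1}\|+C\sqrt s(\delta_t+\delta_t^2),\qquad q_t:=q+Cs(\delta_t+\delta_t^2).
\end{equation}
After enlarging $C$, this holds for $t=1$ too, because $\delta_1\ge1$ and $\|G_1\|_{\max}\le D^2$.

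\smallskip\noindent
\emph{Step 3: solving the recursion.}
Since $1+x+x^2\le e^{2x}$ for $x\ge0$, we have $q_\tau\le q\exp(C_1s\delta_\tau)$ for a constant $C_1$. The sequence $\delta_\tau$ decreases, so its average over $k<\tau\le t$ is at most its average over $1\le\tau\le t$, which is at most $2\delta_t$. Thus, if $s_0\delta_t\le c$ and $c$ is small enough,
\[
q_{k+1}\cdots q_t\le\big(qe^{2C_1s\delta_t}\big)^{t-k}\le q^{(t-k)/2}\qquad(0\le k\le t).
\]
For $1\le k\le t$ we also have $\delta_k+\delta_k^2\le2\delta_t\,t/k\le2\delta_t(1+t-k)$. Unrolling \eqref{eq:rec} gives
\[
\|h_t\|\le q^{t/2}\|\beta\|+2C\sqrt s\,\delta_t\sum_{j\ge0}(1+j)q^{j/2}.
\]
Finally, $\delta_t\le c$ implies $t\ge L/c^2$. For small $c$, the first term is therefore at most $q^{t/2}d^K\le q^{t/4}\lesssim\delta_t$. This proves the first bound in \eqref{eq:rate}. The second follows because $h_t$ is $2s$-sparse.
\end{proof}

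\subsection{Proof of Theorem \ref{thm:ipw}}
\begin{proof}
Let $m:=\Omega e_l$. From $\phi_{\min}(8s_\Omega)\|m\|^2\le m^\top\Sigma m=m_{(l)}\le\|m\|$ we get
\[
m^\top\Sigma m\lesssim1,\qquad |m^\top X_t|\le D\|m\|_1\lesssim\sqrt{s_\Omega}.
\]
Since $\nu\le1$, we also have $s_0s_\Omega\delta_T\le r_T\to0$.

\smallskip\noindent
\emph{Step 1: removing the bias.}
Apply Lemma~\ref{lem:bern} to the entries of $X_tX_t^\top$ and $X_tX_t^\top m$, with $V\lesssim1$ and $b\lesssim\sqrt{s_\Omega}$. As $s_\Omega L\le T$, with probability tending to one,
\[
\|\wh\Sigma_T-\Sigma\|_{\max}+\|\wh\Sigma_Tm-e_l\|_{\max}\lesssim\sqrt{L/T}.
\]
For large $C_{\mu_1}$, this gives condition (a) of Lemma~\ref{lem:lasso} with $A=\wh\Sigma_T$ and $k=s_\Omega$. It also gives (b), with $\lambda=\phi_{\min}(8s_\Omega)-Cs_\Omega\sqrt{L/T}\gtrsim1$. So $\wh m:=\wh m(\wh\Sigma_T,\mu_1)$ satisfies $\|\wh m-m\|_1\lesssim s_\Omega\delta_T$. Because $e_l=\Sigma m$,
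\[
\wh\beta_{(l)}^{\ipw}-\beta_{(l)}=m^\top\zeta_T+m^\top(\Sigma-\wh\Sigma_{i,T})h_T+(\wh m-m)^\top(\zeta_T-\wh\Sigma_{i,T}h_T).
\]
On $\calE$ we have $\|\Sigma-\wh\Sigma_{i,T}\|_{\max}+\|\zeta_T\|_{\max}\lesssim\delta_T$, $\|\wh\Sigma_{i,T}\|_{\max}\lesssim1$ and $\|h_T\|_1\lesssim s_0\delta_T$. By H\"older's inequality, the last two terms are $O(s_0s_\Omega\delta_T^2)$. After multiplication by $T^{(1-\gamma)/2}$, they are $O(r_T)$.

\smallskip\noindent
\emph{Step 2: passing to the oracle.}
If $\wh a_{t+1}\ne a_{t+1}^*$, then
\begin{equation}\label{eq:mistake}
|\Delta_{t+1}|\le|\inp{h_{1,t}-h_{0,t}}{X_{t+1}}|.
\end{equation}
On $\calE$, the right side is at most $Cs_0\delta_t$ when $s_0\delta_t\le c$. The margin condition and $\PP(\calE^c)\le1/T\le\delta_t^\nu$ then give
\[
\PP(\wh a_{t+1}\ne a_{t+1}^*)\lesssim(s_0\delta_t)^\nu.
\]
When $s_0\delta_t>c$, this bound is trivial.

By \eqref{eq:weights}, $w_t-w_t^*$ vanishes unless $\wh a_t\ne a_t^*$, and its second moment over $B_t$ is at most $4/\eps_t\lesssim T^\gamma$. The variables $(w_t-w_t^*)m^\top X_t\xi_t$ are orthogonal, since $\xi_t$ is centered given $(\calF_{t-1},X_t,B_t)$. Therefore
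\[
\EE\Big(T^{(1-\gamma)/2}m^\top\zeta_T-\sum_{t\le T}Z_{i,t}\Big)^2
\lesssim\frac{s_\Omega}{T}\sum_{t\le T}\PP(\wh a_t\ne a_t^*)\lesssim s_\Omega(s_0\delta_T)^\nu\le r_T.
\]
Together with Step 1, this proves \eqref{eq:expansion}.

\smallskip\noindent
\emph{Step 3: applying Lyapunov's theorem.}
The centered variable $Z_{i,t}$ is a function of $(X_t,B_t,\xi_t)$, so these variables are independent. By \eqref{eq:weights},
\[
\sum_{t\le T}\EE Z_{i,t}^2=\frac{\sigma_i^2}{T^{1+\gamma}}\sum_{t\le T}\Big(\frac{m^\top\Lambda_{1-i}m}{\eps_t/2}+\frac{m^\top\Lambda_im}{1-\eps_t/2}\Big)=(1+o(1))\sigma_i^2S_{i(l)}^2.
\]
Moreover, $\EE[(w_t^*)^4\mid X_t]\lesssim T^{3\gamma}$ and $\EE(m^\top X_t)^4\lesssim s_\Omega m^\top\Sigma m$. Hence
\[
\sum_{t\le T}\EE Z_{i,t}^4\lesssim s_\Omega/T^{1-\gamma}\le r_T^2.
\]
If $r_T=o(S_{i(l)}^2)$, Lyapunov's condition holds and the remainder in \eqref{eq:expansion} is $o_p(S_{i(l)})$. This proves \eqref{eq:clt}.
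\end{proof}

\subsection{Proof of Corollary \ref{cor:diff}}
\begin{proof}
Since $w_{0,t}^*w_{1,t}^*=0$, the independent variables $Z_{1,t}-Z_{0,t}$ have total variance $(1+o(1))(\sigma_1^2S_{1(l)}^2+\sigma_0^2S_{0(l)}^2)$. This is at least a constant times $m^\top\Sigma m$. Cauchy--Schwarz applied to $1=e_l^\top\Sigma m$ gives $m^\top\Sigma m\ge D^{-2}$. Now use \eqref{eq:expansion} and the fourth-moment bound of Step 3.
\end{proof}

\subsection{Proof of Proposition \ref{prop:degenerate}}
\begin{proof}
Let $d=T$ and $p=T^{-\nu}$, and let the noise be standard normal. Take independent uniform signs $R_1,\dots,R_d$ and an independent $U\sim{\rm Bernoulli}(1-p)$. Set
\[
X_{(1)}=UR_1,\qquad X_{(3)}=R_3\ind(UR_1+R_2/T>0),\qquad X_{(j)}=R_j\quad(j\ne1,3).
\]
Consider the two models $\beta_0=0$, $\beta_1=e_1\pm e_2/T$. Here $\Sigma={\rm diag}(1-p,1,\frac12,1,\dots,1)$ and $\EE e^{\inp uX}\le e^{\|u\|^2/2}$. The absolute gap equals $1/T$ with probability $p$ and is otherwise at least $1/2$, so the margin condition holds with $C_0=2$. All the stated hypotheses hold, with $s_0=2$ and $s_\Omega=1$.

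Take $i=1$ and $l=3$, so that $\beta_{1(3)}=0$ in both models. The quantity $e_3^\top\Omega\Lambda_0\Omega e_3$ equals $0$ in the plus model and $2p$ in the minus model. The two values of $S_{1(3)}^2$ thus satisfy $S_+^2\asymp T^{-\gamma}$ and $S_-^2\asymp T^{-\nu}$, so $S_+=o(S_-)$.

If \eqref{eq:clt} holds in the plus model, then $T^{(1-\gamma)/2}\wh\beta_{1(3)}^{\ipw}/S_-\to0$ in probability there. By the chain rule, the Kullback--Leibler divergence between the two laws of the data is at most $T(2/T)^2/2\to0$. By Pinsker's inequality, the same statistic tends to zero in the minus model, where \eqref{eq:clt} therefore fails.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stuck}}
\begin{proof}
\emph{Step 1: the models.}
Let $d=T$, and let the noise be uniform on $[-\frac1{10},\frac1{10}]$. With independent uniform signs $R_j$, let $X$ equal
\[
e_1+e_2,\qquad e_1-e_2,\qquad e_1,\qquad -e_1,\qquad(0,0,R_3,\dots,R_d)
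\]
with probabilities $\frac17,\frac17,\frac17,\frac37,\frac17$. Take $\beta_0=e_1$ and $\beta_1=-e_1+be_2+e_3$, where $b\in\{3,4\}$.

The eigenvalues of $\Sigma$ lie in $[\frac17,\frac67]$. The vector $X$ is centered conditionally on taking one of the first four values, so Hoeffding's lemma gives $\EE e^{\inp uX}\le e^{\|u\|^2}$. The absolute gap is at least one, so the margin condition holds with $\nu=1$. For both values of $b$,
\[
\Lambda_1=\frac17\begin{pmatrix}4&1\\1&1\end{pmatrix}\oplus\frac{I_{d-2}}{14},\qquad
\Lambda_0=\frac17\begin{pmatrix}2&-1\\-1&1\end{pmatrix}\oplus\frac{I_{d-2}}{14}.
\]
The hypotheses of DMJX thus hold with $\lambda_0=1/20$, $s_0=3$ and $s_\Lambda=2$. Of their tuning we use only $0<\eta\le1/4$ and $s\ge2$.

Let $N_t^\pm$ count the occurrences of $e_1\pm e_2$ up to time $t$. Let $\mathcal A$ be the event that both counts exceed $t/10$ for every $t\ge2$. Its probability does not depend on $d$, and it is positive. Indeed, by the strong law there is a constant $C$ such that, with probability at least $1/2$, both $N_t^\pm-t/10$ stay above $-C$ forever. It suffices to precede such a path by a fixed, sufficiently long run that alternates between the two values.

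\smallskip\noindent
\emph{Step 2: an invariant.}
Put $x_\pm:=\inp{\wh\beta_{0,t}}{e_1\pm e_2}-1$. We claim that on $\mathcal A$, for all $t$,
\begin{equation}\label{eq:inv}
|x_+|\le1,\qquad|x_-|\le1,\qquad\wh\beta_{1,t(1)}\le0,\qquad\wh\beta_{1,t(2)}=0.
\end{equation}
This holds at $t=0$. Suppose it holds before time $t$. Then every covariate $e_1\pm e_2$ up to and including time $t$ goes to arm 0. So the second coordinate of arm 1 remains zero. Before thresholding, its first coordinate is a convex combination of its previous value and numbers in $[-1.1,-0.9]$, so it remains nonpositive.

For arm 0 at $t=1$, we have $X_1=e_1\pm e_2$ and $\wh\beta_{0,1}=2\eta(1+\xi_{0,1})X_1$, which satisfies \eqref{eq:inv}. For $t\ge2$, let $N_t^0$ count the covariates $\pm e_1$ given to arm 0. The gradient step sends the previous $x_\pm$ to
\[
x_\pm'=\Big(1-\frac{4\eta N_t^\pm+\eta N_t^0}{t}\Big)x_\pm-\frac{\eta N_t^0}{t}x_\mp+\omega_\pm,
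\]
where the noise contribution satisfies $|\omega_\pm|\le4\eta/10$. Hence $|x_\pm'|\le1-4\eta(N_t^\pm/t-1/10)<1$. In particular, the first coordinate exceeds the second in magnitude. Thresholding keeps both, only the first, or neither. Accordingly it leaves $x_\pm'$ unchanged, replaces both by their average, or replaces both by $-1$. This proves \eqref{eq:inv}.

\smallskip\noindent
\emph{Step 3: conclusion.}
On $\mathcal A$, arm 1 is never pulled when $X_{t(2)}\ne0$. With the same covariates and noises, the data for $b=3$ and $b=4$ are then identical, so no estimator of $b$ is consistent in both models. On $\mathcal A$, each of the more than $T/10$ covariates $e_1+e_2$ also incurs regret at least one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aw}}
\begin{proof}
Write $\mu=\mu_2$, $m:=\Lambda_i^{-1}e_l$ and $k:=s_\Lambda+\log^4T$. Since $\PP(\Delta_t=0)=0$, Assumption~\ref{as:div}(a) gives $\|m\|\le1/\lambda_0$. The rate conditions give $s_0L\le T^{\nu/(2+\nu)}\le T^{1/3}$ and
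\begin{equation}\label{eq:awrates}
\mu\ge C_{\mu_2}\sqrt{L/T},\qquad s_0^2L/T\lesssim\mu,\qquad(k+s_0)\mu\sqrt L\to0.
\end{equation}
For the term $\log^4T$ in $k$, we used $\mu^2L\lesssim(s_0L)^{1+\nu}/T^\nu\le T^{-\nu/(2+\nu)}$.

\smallskip\noindent
\emph{Step 1: counting the mistakes.}
In case (ii), Assumption~\ref{as:div}(a) gives $\EE[w_tX_tX_t^\top\mid\calF_{t-1}]\succeq(\lambda_0/2)I_d$ in every round. In case (i), condition on $\calF_{t-1}$ and $X_t$. The new estimate of the arm not pulled is then fixed. For the pulled arm, each coordinate before thresholding is an affine function of the noise with slope $2\eta X_{t(j)}/t\ne0$. So $\wh\beta_{1,t}\ne\wh\beta_{0,t}$ almost surely for $t\ge1$. From round 2 on, ties have probability zero and $\EE[w_tX_tX_t^\top\mid\calF_{t-1}]\succeq\lambda_0I_d$. In both cases $G_t\succeq(\lambda_0/2)I_d$ for $t\ge2$, and Proposition~\ref{prop:ht} applies.

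Let $p_t:=\PP(\wh a_t\ne a_t^*\mid\calF_{t-1})$ and $\bar p:=T^{-1}\sum_{t\le T}p_t$. By \eqref{eq:mistake}, the margin condition and Assumption~\ref{as:div}(b),
\[
p_{t+1}\lesssim\big(\|h_{1,t}-h_{0,t}\|\sqrt{\log T}\big)^\nu+1/T.
\]
Only $O(s_0^2L)$ rounds have $s_0\delta_t>c$. So \eqref{eq:rate} and \eqref{eq:awrates} give $\bar p\lesssim\mu\sqrt{\log T}$ on $\calE$. In particular, $\EE\bar p\to0$.

\smallskip\noindent
\emph{Step 2: removing the bias.}
Truncating the sub-exponential variable $|v^\top X_t||m^\top X_t|$ at $C\|v\|\log T$ shows that, on $\calE$ and for all $v$,
\begin{align*}
|v^\top(G_T-\Lambda_i)m|&\le\frac1T\sum_{t\le T}\EE\big[|v^\top X_t||m^\top X_t|\ind(\wh a_t\ne a_t^*)\mid\calF_{t-1}\big]\\
&\le C\|v\|(\bar p\log T+1/T)\le\mu\sqrt k\|v\|.
\end{align*}
Lemma~\ref{lem:bern}, applied to the entries of $w_tX_tX_t^\top m$ with $V,b\lesssim1$, gives $\|(\wh\Sigma_{i,T}-G_T)m\|_{\max}\le\mu/4$ with probability tending to one. These two bounds give condition (a) of Lemma~\ref{lem:lasso} for $A=\wh\Sigma_{i,T}$. By \eqref{eq:conc} and \eqref{eq:awrates}, condition (b) holds with $\lambda=\lambda_0/2-Ck\sqrt{L/T}\gtrsim1$. For $\wh m:=\wh m(\wh\Sigma_{i,T},\mu)$, H\"older's inequality now yields
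\begin{align*}
\sqrt T\big|\wh\beta_{(l)}^{\aw}-\beta_{(l)}-m^\top\zeta_T\big|
&=\sqrt T\big|(\wh m-m)^\top\zeta_T+(e_l-\wh\Sigma_{i,T}\wh m)^\top h_T\big|\\
&\lesssim(k+s_0)\mu\sqrt L\to0.
\end{align*}

\smallskip\noindent
\emph{Step 3: passing to the oracle.}
Let $Z_t:=T^{-1/2}\ind(a_t^*=i)m^\top X_t\xi_t$. Orthogonality, Cauchy--Schwarz and $\EE(m^\top X_t)^4\lesssim1$ give
\[
\EE\Big(\sqrt T\,m^\top\zeta_T-\sum_{t\le T}Z_t\Big)^2=\frac{\sigma_i^2}{T}\sum_{t\le T}\EE\big[(m^\top X_t)^2\ind(\wh a_t\ne a_t^*)\big]\lesssim\sqrt{\EE\bar p}\to0.
\]
The $Z_t$ are independent and centered. Their total variance is $\sigma_i^2(\Lambda_i^{-1})_{(ll)}\ge\sigma_i^2/D^2$, and $\sum_t\EE Z_t^4\lesssim1/T$. Lyapunov's theorem completes the proof.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:bern}}
\begin{proof}
For $|\theta|\le1/(2b)$, expanding the exponential gives
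\[
\EE[e^{\theta Y_\tau}\mid\calF_{\tau-1}]\le1+\theta\EE[Y_\tau\mid\calF_{\tau-1}]+2V\theta^2\le\exp\big(\theta\EE[Y_\tau\mid\calF_{\tau-1}]+2V\theta^2\big).
\]
So the centered sum $M$ satisfies $\EE e^{\theta M}\le e^{2tV\theta^2}$. For $\theta>0$, Markov's inequality gives $\PP(|M|>x/\theta+2tV\theta)\le2e^{-x}$. Take $\theta=\min\{\sqrt{x/(2tV)},1/(2b)\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lasso}}
\begin{proof}
The sparsity of $m$ gives $\|m+v\|_1-\|m\|_1\ge\|v\|_1-2\sqrt k\|v\|$. Together with (a), this yields
\[
F(m+v)-F(m)\ge\tfrac12v^\top Av+\tfrac34\mu\|v\|_1-3\mu\sqrt k\|v\|.
\]
If $F(m+v)\le F(m)$, then $\|v\|_1\le4\sqrt k\|v\|$, and (b) gives $\|v\|\le6\mu\sqrt k/\lambda$. Thus the closed, nonempty set $\{F\le F(m)\}$ lies within $\ell_1$ distance $24k\mu/\lambda$ of $m$, and $F$ attains its minimum there. The last claim is the subgradient condition at a minimizer.
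\end{proof}

\end{document}
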